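# Bandwidth Sharing without a Randomized Threshold under Correlated Fading: When Learned Rates Beat the True Mean Rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a base station that shares bandwidth among classes of users according to their locations, without observing the fading. Chattopadhyay, Błaszczyszyn and Altman proposed a learning algorithm for this problem in which a Lagrange multiplier is randomly perturbed in every slot. We ask whether the perturbation can be dropped when the fading has memory.

If the threshold test uses the true mean rates, it cannot. In a two-class cell with an ON/OFF link, the multiplier converges to its optimal value, yet every positive correlation causes a permanent loss of throughput.

If the test uses learned rates, it can. For any number of classes and any bounded stationary ergodic rate process, the unperturbed algorithm almost surely meets the rate constraints and attains the best location-based throughput, provided that the multipliers move on a slower timescale than the estimates. Here the exploration probability $\epsilon$ is fixed and is also imposed on the benchmark. The step sizes are power laws with exponents in $(1/2,1]$, and the multipliers are projected on a positive box with an optimal multiplier in its interior.

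The separation of timescales is also necessary. Without it, there are cells in which the algorithm either violates the constraint or gives the mobile users at most a fraction $2\epsilon$ of their optimal throughput. The main step in the positive result is a consistency theorem for $\epsilon$-greedy learning with plain running averages, which needs no mixing assumption.

## 1 Introduction

A base station often cannot measure the channels of fast moving users in time to use the measurements. It can know where the users are, and it learns after each slot how much data was delivered. Chattopadhyay, Błaszczyszyn and Altman [1] built a scheduler on this information. For each configuration of users, it estimates the mean rates of the mobile class and the static class. It multiplies the static estimate by a Lagrange multiplier and gives the slot to the class with the larger number. The multiplier is adjusted until the static users receive a prescribed throughput.

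That scheduler has one more ingredient. In each slot the multiplier is perturbed by a random amount, whose law is tuned by an additional iteration [1, Section 5.2]. This makes the decision probabilities continuous in the iterates. The perturbation must be narrower than the gaps between the critical values of the multiplier, and those gaps depend on the unknown rates. It is therefore natural to ask whether it can be left out, so that the oscillation of the iterates performs the time sharing.

If the fading is independent across slots, it can. But the fading in [1] is Markovian, and memory creates a difficulty. At the optimum, two classes are typically tied in some state. The tie is broken by the last few increments of the iterates, which carry information about the current fading. The decision can thus stay correlated with the channel however small the step sizes become.

We show that the outcome depends on which iterate breaks the tie. The multiplier rises when the static users receive little, so it tends to give them the slots in which their channel is bad. The rate estimates behave differently: in the limit of small steps, a greedy rule always drives them toward the true means. As a result, the unperturbed scheduler can fail when it is given the true means, and succeeds when it learns them faster than it adjusts the multiplier. The precise conditions are in Theorems 1, 3 and 4.

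### 1.1 Related Work

Optimal policies for constrained Markov decision processes generally randomize [2]. Multiplier-based and queue-based schedulers obtain the required time sharing from their own iterates [3], [4], [5], and there are versions that learn unknown parameters [6], [7]. These results do not cover a scheduler whose decisions are correlated with an unobserved channel. Sridharan and Koksal [8] show that scheduling with mean rates can be very poor. Their example uses arrivals correlated with the channel, and their benchmark observes the channel. Our examples use a constant target and a benchmark that never observes the channel. Schedulers that deliberately exploit channel memory, such as [9], address a different benchmark.

With fixed multipliers and one state, our learning problem is a restless bandit. Grünewälder and Khaleghi [10] show that adaptive sampling can change the law of the sampled rewards. Their algorithm, and those of [11] and [12], control this effect by playing arms in long blocks or regenerative cycles. They obtain finite-time regret bounds under Markov or mixing assumptions. We obtain only asymptotic results, but for slot-by-slot $\epsilon$-greedy and under ergodicity alone. If actions influence the hidden chain, $\epsilon$-greedy can fail [13]; in our model they do not.

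The convergence proofs in [1] treat the fading as martingale difference noise, which it is not when it has memory. Differential inclusions describe discontinuous algorithms with Markov noise [14] and $\epsilon$-greedy learning with idealized independent sampling [15]. The inclusion of [14] is too large to give consistency here (see Section 4.3). Chen and Maguluri [16, Section 6.2] list a Lyapunov theory for Markov noise under discontinuous policies as an open direction.

*To the best of our knowledge, it has not been determined before when this hard-threshold scheduler is optimal under hidden correlated fading. Nor are we aware of a consistency theorem for plain $\epsilon$-greedy under general stationary ergodic rewards.*

Our proofs borrow the follow-the-leader telescoping argument [17], the projected gradient inequality [18], the stationary queue of Loynes [19], and the construction of invariant measures from empirical measures [20].

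### 1.2 Organization and Our Contribution

- Section 2 describes the model and the benchmark.
- In Section 3, we show that the unperturbed scheduler with the true mean rates loses throughput in an ON/OFF cell, for every positive correlation.
- In Section 4, we prove that $\epsilon$-greedy estimates are consistent in time average under bounded stationary ergodic rates and slowly varying multipliers. They converge almost surely if they are sample means, or if the input is uniformly ergodic.
- In Section 5, we prove that the unperturbed learning scheduler, with power-law step sizes, is optimal on all regular instances (Definition 1) if and only if its multipliers move on the slower timescale.
- Section 6 concludes. The proofs are in the appendix.

## 2 System Model

We use the model of [1], with the extension to several classes suggested in [1, Section 8.5].

- The classes are $k\in\mathcal K=\{0,\dots,K-1\}$, with $K\ge2$. We maximize the throughput of class $0$, the mobile users. Each class $k\ge1$ requires throughput $\rho_k\in[0,1]$. We put $\rho_0=0$.
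- At the start of slot $t$, the base station observes the configuration of users $s_t$, which lies in a finite set $\mathcal S$. It gives the whole bandwidth to one class $J_t$.
- If served, class $k$ downloads a volume $R_{t,k}\in[0,1]$. Only $R_{t,J_t}$ is reported, at the end of the slot. We write
$$y_{t,k}=\mathbf 1\{J_t=k\}R_{t,k},\qquad \bar y_T=\frac1T\sum_{t=1}^Ty_t .$$
- Exploration is driven by i.i.d. variables $(U_t)_{t\in\mathbb Z}$, independent of $(s_t,R_t)_{t\in\mathbb Z}$. For a fixed $\epsilon\in(0,1)$, $U_t$ equals each $k\in\mathcal K$ with probability $\epsilon/K$, and equals the symbol $*$ otherwise. To *follow* a class $L$ in slot $t$ means to take $J_t=L$ if $U_t=*$, and $J_t=U_t$ otherwise.

**Assumption 1.** The *input* $(s_t,R_t)_{t\in\mathbb Z}$ is stationary and ergodic, and $g(s):=\mathbf P(s_0=s)>0$ for all $s$.

The rates of different classes may depend on each other and on the whole state sequence. The assumption covers the road model of [1] in steady state, when the rates are bounded and the vector of fading gains is ergodic and independent of the arrivals. The mean rates are $\mu_k(s)=\mathbf E[R_{0,k}\mid s_0=s]$.

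A *location-based policy* serves class $k$ in state $s$ with probability $\pi_k(s)$, independently of everything else. As in [1], the benchmark is the best such policy:
$$\lambda_\epsilon=\max\Big\{\sum_sg(s)\pi_0(s)\mu_0(s):\ \sum_sg(s)\pi_k(s)\mu_k(s)\ge\rho_k,\ \ \pi_k(s)\ge\frac\epsilon K\ \text{ for all }k,s\Big\}.\tag{1}$$
The value without forced exploration is $\lambda_0$.

Fix $0<B\le1\le A$. Multiplier vectors lie in the box $\Xi=\{1\}\times[B,A]^{K-1}$; a positive floor is also used in [1, Algorithm 4]. The dual function of (1) is $D(\zeta)=\sum_sg(s)D(\zeta,s)$, where
$$D(\zeta,s)=(1-\epsilon)\max_k\zeta_k\mu_k(s)+\frac\epsilon K\sum_k\zeta_k\mu_k(s)-\langle\zeta,\rho\rangle .$$

**Definition 1.** An *instance* consists of an input satisfying Assumption 1, the targets $\rho$ and the box $\Xi$. It is *regular* if $D$ has a minimizer $\xi^*$ on $\Xi$ with $B<\xi_k^*<A$ for all $k\ge1$. An algorithm is *optimal* on the instance if, almost surely, $\bar y_{T,0}\to\lambda_\epsilon$ and $\liminf_T\bar y_{T,k}\ge\rho_k$ for all $k\ge1$.

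Throughout, the step sizes are
$$a(t)=t^{-n_1},\qquad b(t)=\beta t^{-n_2},\qquad n_1,n_2\in(\tfrac12,1],\quad\beta>0 .$$
Ties in an $\arg\max$ go to the smallest index.

## 3 Threshold Allocation Under Perfect Knowledge of the Mean Rates

### 3.1 The Plug-in Algorithm

**Algorithm 1.** Start with any $\xi_1\in\Xi$. In slot $t$, follow the class $\arg\max_k\xi_{t,k}\mu_k(s_t)$. Keep $\xi_{t,0}=1$, and update
$$\xi_{t+1,k}=\big[\xi_{t,k}+b(t)(\rho_k-y_{t,k})\big]_B^A,\qquad k\ge1,\tag{2}$$
where $[\cdot]_B^A$ is the projection on $[B,A]$.

This algorithm has nothing to learn. We keep the exploration only to compare it with the learning algorithm on equal terms.

### 3.2 Loss of Throughput in an ON/OFF Cell

**Definition 2.** The *ON/OFF cell* with parameters $0<m<q<1$ and $0<\gamma<1$ has two classes and one state. Its rates are $R_{t,0}=m$ and $R_{t,1}=H_t$, where $(H_t)$ is a stationary Markov chain on $\{0,1\}$. In each slot the chain keeps its value with probability $\gamma$, and otherwise draws a fresh Bernoulli$(q)$ value. The target is $\rho_1=q/2$, and the box is any one with $B<m/q$.

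This describes a steady stream of vehicles whose fading averages out within a slot, together with a static link subject to blockage. Unlike in [1], the links need not have the same fading law. Equal time sharing is optimal, so $\lambda_\epsilon=m/2$. Moreover,
$$D(\zeta)=\frac m2+\frac{1-\epsilon}2\,|\zeta_1q-m| ,$$
so the instance is regular, with $\xi_1^*=m/q$.

**Theorem 1.** In every ON/OFF cell, Algorithm 1 almost surely satisfies $\xi_{t,1}\to\xi_1^*$ and $\bar y_{T,1}\to\rho_1$, but
$$\limsup_{T\to\infty}\bar y_{T,0}\le\Big(1-\frac{\gamma(1-q)(1-\epsilon)^2}{5}\Big)\lambda_\epsilon .$$
This also holds for $\epsilon=0$.

*Proof.* See Appendix A.

**Remark.** The multiplier converges to the right value and the constraint is met with equality, so neither reveals the loss. The bound does not depend on the step sizes. Theorem 4 will show that the loss can be almost total.

## 4 Learning the Rates Under Slowly Varying Multipliers

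### 4.1 The Learning Algorithm

In this section the multipliers are supplied from outside. Let $\mathcal F_t$ be the $\sigma$-field generated by the entire input and by $(U_r)_{r<t}$.

**Assumption 2.** Each $\xi_t\in\Xi$ is $\mathcal F_t$-measurable, and $|\xi_{t+1}-\xi_t|=o(a(t))$ almost surely.

Let $\nu_{t,k}(s)$ be the number of slots $r\in\{1,\dots,t-1\}$ with $s_r=s$ and $J_r=k$.

**Algorithm 2.** Start with any estimates $x_{1,k}(s)\in[0,1]$. Define the *leader* in state $s$ by
$$L_t(s)=\arg\max_k\xi_{t,k}x_{t,k}(s).$$
In slot $t$, follow $L_t(s_t)$. Then, for all $s$ and $k$, update
$$x_{t+1,k}(s)=x_{t,k}(s)+a\big(\nu_{t,k}(s)+1\big)\,\mathbf 1\{s_t=s,J_t=k\}\,\big(R_{t,k}-x_{t,k}(s)\big).\tag{3}$$

### 4.2 Consistency of the Learning Algorithm

**Theorem 2.** Under Assumptions 1 and 2, Algorithm 2 has the following properties for all $s$ and $k$.

(a) Almost surely, $\frac1T\sum_{t\le T}|x_{t,k}(s)-\mu_k(s)|\to0$.

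(b) If $n_1=1$, or if the input is a function of a stationary uniformly ergodic Markov chain, then $x_{t,k}(s)\to\mu_k(s)$ almost surely.

The proof examines the algorithm at the scale of a single step. At that scale the estimates look frozen, but the leader may keep changing. The next lemma describes every stationary regime that can arise. In it, $Y_{t,k}$ stands for the rescaled increment that the index $\xi_kx_k$ would receive if class $k$ were served, and $Z_{t,k}$ for its actual increment.

**Lemma 1.** Let $(Y_t,U_t,L_t)_{t\in\mathbb Z}$ be stationary and ergodic, with $Y_t\in\mathbb R^K$ bounded, $L_t\in\mathcal K$, and $U_t$ distributed as in Section 2. Let $J_t$ be obtained by following $L_t$, and put $Z_{t,k}=\mathbf 1\{J_t=k\}Y_{t,k}$. Suppose that:

(i) $U_t$ is independent of $\mathcal G_t=\sigma\big((Y_r)_{r\in\mathbb Z},(U_r)_{r<t},(L_r)_{r\le t}\big)$;

(ii) almost surely, for every $n\ge1$,
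$$\sum_{t=0}^{n-1}Z_{t,L_n}\ge\sum_{t=0}^{n-1}Z_{t,L_0},\tag{4}$$
$$\sum_{t=0}^{n-1}Z_{t,L_n}\ge\sum_{t=0}^{n-1}Z_{t,L_t}.\tag{5}$$

Then $d_k=\mathbf EY_{0,k}$ and $v_k=\mathbf EZ_{0,k}$ satisfy
$$v_kd_k\ge\frac{\epsilon}{K^2}\,d_k^2\qquad\text{for every }k.$$

*Proofs.* See Appendix B for Lemma 1 and Appendix C for Theorem 2.

### 4.3 Remarks

- Lemma 1 says that correlation between the leader and the fading can change the speed of an estimate. It cannot stop a wrong estimate or reverse its direction.
- With $K=2$ and a constant multiplier, Algorithm 2 is [1, Algorithm 1]. In the cases of Theorem 2(b), we thus obtain the convergence of the estimates stated in [1, Theorem 3], without the martingale hypothesis used in its proof.
- Take one state, unit multipliers and $n_1=1$. Theorem 2 then says that the sample means of $\epsilon$-greedy converge almost surely to the true means in every bounded stationary ergodic restless bandit. The arms may be dependent or periodic.
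- Averaging the set of possible increments over the fading, as in [14], allows ties to be broken according to the hidden channel. For two independent ON/OFF links with the same law, always preferring an ON link gives a rest point at which both estimates are too high. Lemma 1 shows that the greedy rule cannot sustain such a point.

## 5 Learning Algorithm for the Constrained Problem without Perturbation

### 5.1 The Learning Algorithm

**Algorithm 3.** Run Algorithm 2, starting from any $\xi_1\in\Xi$ and updating the multipliers by (2).

For $K=2$, this is [1, Algorithm 2] with the perturbation and its tuning iteration removed, and with the floor $B$ in place of $0$.

### 5.2 Optimality with Two Timescales

**Theorem 3.** Let Assumption 1 hold and let $n_1<n_2$. Suppose that $D$ has a minimizer $\xi^*$ on $\Xi$ with $\xi_k^*<A$ for all $k\ge1$. Let $N$ be the number of $k\ge1$ with $\xi_k^*=B$. Under Algorithm 3, almost surely,
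$$\liminf_T\bar y_{T,k}\ge\rho_k\quad(k\ge1),\qquad \lambda_\epsilon-NB\le\liminf_T\bar y_{T,0}\le\limsup_T\bar y_{T,0}\le\lambda_\epsilon .$$
In particular, Algorithm 3 is optimal on every regular instance.

A feasibility margin is enough to choose the parameters.

**Corollary 1.** Let Assumption 1 hold and let $n_1<n_2$. Suppose that some location-based policy gives every class $k\ge1$ throughput at least $\rho_k+\sigma$, where $\sigma>0$. Take $\epsilon\le\sigma/2$, $A=3/\sigma$ and any $B\in(0,1]$. Then Algorithm 3 almost surely meets all the constraints, and
$$\liminf_T\bar y_{T,0}\ge\lambda_0-\frac{3\epsilon}{\sigma}-(K-1)B .$$

*Proofs.* See Appendix D.

### 5.3 Need for Two Timescales

**Theorem 4.** Fix $\epsilon\in(0,1)$, the step sizes, and any $\theta>2\epsilon-\epsilon^2$. Consider either Algorithm 1, or Algorithm 3 with $n_2\le n_1$. There are parameters $(m,q,\gamma)$ such that, in the corresponding ON/OFF cell, almost surely every limit point $\bar y$ of $(\bar y_T)$ with $\bar y_1\ge\rho_1$ satisfies
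$$\bar y_0\le\theta\,\lambda_\epsilon .$$

*Proof.* See Appendix E.

Since $2\epsilon-\epsilon^2<1$ and ON/OFF cells are regular, Theorems 3 and 4 answer the question of Section 1.

**Corollary 2.** Fix $\epsilon\in(0,1)$, $\beta>0$ and $n_1,n_2\in(1/2,1]$. Algorithm 3 is optimal on every regular instance if and only if $n_1<n_2$. Algorithm 1 does not have this property for any choice of these parameters.

### 5.4 Remarks on Theorems 3 and 4

- *Size of the effect.* For $\epsilon=0.01$, there is a cell in which Algorithm 1 gives the mobile users at most 2% of $\lambda_\epsilon$. In the same cell, with the same multiplier update, Algorithm 3 with $n_1<n_2$ gives them all of it. Both algorithms meet the constraint.
- *Why learning helps.* Accurate rates are not sufficient, since Algorithm 1 has exact ones. The estimate (3) averages precisely the slots in which the class was served. Its consistency therefore shows that those slots are, on average, as good as typical slots.
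- *Fading without memory.* Suppose that $R_t$ has conditional mean $\mu(s_t)$ given $s_t$ and the past. Then the estimates converge, and Step 1 of Appendix D holds, by standard martingale arguments. The other steps do not use $n_1<n_2$. So Algorithms 1 and 3 are both optimal on such regular instances, for all the step sizes considered. The failures above are caused by memory.

## 6 Conclusion

Under correlated fading, the randomized threshold of [1] can be removed when the rates are learned on a faster timescale than the multipliers. Simply removing it can be very costly when the timescales are not separated in this order, or when the true means replace the estimates.

Three questions remain open. (i) We keep $\epsilon$ fixed, and the constant in Lemma 1 vanishes with $\epsilon$, so decreasing exploration needs a further argument. (ii) The proof gives no rate of convergence, even for Markov fading. (iii) The proof uses separate estimates for each state. It does not cover a learner that shares one radio map across states.

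## Appendix

We write $f_t\approx f'_t$ if $\sum_{t\le T}(f_t-f'_t)=o(T)$ almost surely. Bounded martingale differences are $\approx0$, and so are the increments of a bounded sequence. A bar with subscript $T$ denotes the average over $t=1,\dots,T$.

### A. Proof of Theorem 1

Put $\tilde H_t=H_t-q$. Then $\tilde H_{t+1}-\gamma\tilde H_t$ is a martingale difference, and
$$(1-\gamma)\tilde H_t=(\tilde H_t-\tilde H_{t+1})+(\tilde H_{t+1}-\gamma\tilde H_t).$$
For any function $f$, the sequence $(f(U_t)-\mathbf Ef(U_0))H_t$ is also a martingale difference. Summation by parts and the martingale convergence theorem show that, for $p>1/2$,
$$\sum_{t\ge1}t^{-p}\big(f(U_t)H_t-q\,\mathbf Ef(U_0)\big)\quad\text{converges almost surely.}\tag{6}$$

Let $G_t=\xi_{t,1}-m/q$ and $\Lambda_t=\mathbf 1\{G_t>0\}$. The class followed in slot $t$ is $\Lambda_t$.

**Step 1: the multiplier and the constraint.** For large $t$,
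$$G_{t+1}\le G_t+b(t)\big(\rho_1-\mathbf 1\{U_t\ne0\}H_t\big)\quad\text{if }G_t>0,$$
$$G_{t+1}\ge G_t+b(t)\big(\rho_1-\mathbf 1\{U_t=1\}H_t\big)\quad\text{if }G_t\le0.$$
The two brackets have stationary means $-(1-\epsilon)q/2$ and $(1-\epsilon)q/2$. By (6) and $\sum b(t)=\infty$, every excursion of $G$ on either side of zero ends. The height of a late excursion is at most one step plus the oscillation of the tail of a convergent series. Hence $G_t\to0$, and the projection is eventually inactive. Summation by parts, with $1/b(T)=O(T)$, gives
$$\frac{G_{t+1}-G_t}{b(t)}\approx0,\qquad\frac{|G_{t+1}|-|G_t|}{b(t)}\approx0.\tag{7}$$
The first relation says that $\bar y_{T,1}\to\rho_1$.

**Step 2: an identity for the loss.** Let $E_t=\mathbf 1\{-b(t)\rho_1<G_t\le0\}$ and $\chi_t=E_t(1-H_t)$. If $H_t=0$, then $y_{t,1}=0$ and $\Lambda_{t+1}-\Lambda_t=E_t$. Therefore
$$(\Lambda_{t+1}-\Lambda_t)\tilde H_t=(1-q)(\Lambda_{t+1}-\Lambda_t)-\chi_t\approx-\chi_t .$$
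Since $\Lambda_{t+1}$ is determined by the slots up to $t$,
$$\Lambda_t\tilde H_t\approx\Lambda_{t+1}\tilde H_{t+1}\approx\gamma\Lambda_{t+1}\tilde H_t\approx\gamma\Lambda_t\tilde H_t-\gamma\chi_t .$$
Thus
$$\Lambda_t\tilde H_t\approx-\frac{\gamma}{1-\gamma}\chi_t.\tag{8}$$
Averaging over $U_t$ and using $\tilde H_t\approx0$, we obtain
$$\frac{y_{t,0}}m+\frac{y_{t,1}}q=1+\frac{\mathbf 1\{J_t=1\}\tilde H_t}{q}\approx1-\frac{(1-\epsilon)\gamma}{q(1-\gamma)}\chi_t.\tag{9}$$

**Step 3: a lower bound on $\bar\chi_T$.** Let $S_t=|\Lambda_{t+1}-\Lambda_t|$. Upward and downward switches alternate, and an upward switch requires $E_t=1$. Also, $E_t$ is determined before slot $t$, and $H_t=0$ has conditional probability at least $(1-q)(1-\gamma)$. Hence
$$\bar S_T\le2\bar E_T+o(1)\le\frac{2\bar\chi_T}{(1-q)(1-\gamma)}+o(1).$$
For large $t$, considering separately the slots with and without a switch gives
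$$\frac{|G_{t+1}|-|G_t|}{b(t)}\le(2\Lambda_t-1)(\rho_1-y_{t,1})+2S_t .$$
Averaging over $U_t$ again,
$$(2\Lambda_t-1)(\rho_1-y_{t,1})\approx\Lambda_t\Big(\frac q2-\big(1-\tfrac\epsilon2\big)H_t\Big)-(1-\Lambda_t)\Big(\frac q2-\frac\epsilon2H_t\Big)\approx-\frac{(1-\epsilon)q}2-\Lambda_t\tilde H_t .$$
Together with (7) and (8), these relations yield
$$\frac{(1-\epsilon)q}2\le\frac{\gamma\bar\chi_T}{1-\gamma}+2\bar S_T+o(1)\le\frac{5\bar\chi_T}{(1-q)(1-\gamma)}+o(1).$$
Insert this in (9) and use $\bar y_{T,1}/q\to1/2$. We get
$$\limsup_T\frac{\bar y_{T,0}}m\le\frac12-\frac{\gamma(1-q)(1-\epsilon)^2}{10},$$
which is the claim. ∎

### B. Proof of Lemma 1

Put $e=\epsilon/K$ and $\ell_k=\mathbf E[Y_{0,k}\mathbf 1\{L_0=k\}]$. By (i),
$$v_k=e\,d_k+(1-\epsilon)\ell_k.\tag{10}$$
Let $\mathcal L=\{k:\mathbf P(L_0=k)>0\}$. If $k\notin\mathcal L$, then $v_k=ed_k$. If $\mathcal L=\{k\}$, then $v_k=(1-\epsilon+e)d_k$. The claim holds in both cases.

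It remains to treat the classes in $\mathcal L$ when $|\mathcal L|\ge2$. By ergodicity, each of them is almost surely the leader at infinitely many positive times.

**Step 1: the classes in $\mathcal L$ have a common velocity.** Let $j,k\in\mathcal L$. On the event $\{L_0=j\}$, divide (4) by $n$ and let $n\to\infty$ along the times with $L_n=k$. The ergodic theorem gives $v_k\ge v_j$. By symmetry, $v_k$ has the same value $v$ for all $k\in\mathcal L$.

**Step 2: $d_k\le0$ for all $k\in\mathcal L$.** Suppose not. Let $i$ maximize $d_k$ over $\mathcal L$, so that $d_i>0$. We show that a run of exploration slots could make $i$ the leader forever.

For $j\in\mathcal L\setminus\{i\}$, define
$$\Delta_{t,j}=\mathbf 1\{U_t\in\{i,*\}\}\,Y_{t,i}-\mathbf 1\{U_t=j\}\,Y_{t,j}.$$
This equals $Z_{t,i}-Z_{t,j}$ whenever $L_t=i$. Its mean is $(1-\epsilon)d_i+e(d_i-d_j)>0$. Hence
$$\Gamma_n=\min_{j\in\mathcal L\setminus\{i\}}\ \inf_{n'\ge n}\ \sum_{t=n}^{n'-1}\Delta_{t,j}$$
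is almost surely finite, and its law does not depend on $n$. Since $\sum_{t=0}^{n-1}Y_{t,i}\to\infty$, the event
$$\mathcal E_n=\Big\{L_0=i,\ \ \sum_{t=0}^{n-1}Y_{t,i}+\Gamma_n>0\Big\}$$
has probability tending to $\mathbf P(L_0=i)>0$. Fix $n\ge1$ with $\mathbf P(\mathcal E_n)>0$.

By (i), the variables $U_0,U_1,\dots$ are i.i.d. and independent of $\mathcal G_0$. The event $\mathcal E_n$ is determined by $\mathcal G_0$ and $U_n,U_{n+1},\dots$. Therefore
$$\mathbf P\big(\mathcal E_n\cap\{U_0=\dots=U_{n-1}=i\}\big)=(\epsilon/K)^n\,\mathbf P(\mathcal E_n)>0 .$$
On this event, let $n'\ge n$ be the first time with $L_{n'}\ne i$. Almost surely $n'$ is finite and $j=L_{n'}$ belongs to $\mathcal L$. Then
$$\sum_{t=0}^{n'-1}(Z_{t,i}-Z_{t,j})=\sum_{t=0}^{n-1}Y_{t,i}+\sum_{t=n}^{n'-1}\Delta_{t,j}>0 .$$
This contradicts (4) at time $n'$.

**Step 3: an upper bound on the common velocity.** Put $\ell=\sum_{k\in\mathcal L}\ell_k$. Divide (5) by $n$, let $n\to\infty$ and use (i):
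$$v\ge\mathbf EZ_{0,L_0}=(1-\epsilon+e)\,\ell .$$
On the other hand, summing (10) over $\mathcal L$ gives
$$|\mathcal L|\,v=e\sum_{j\in\mathcal L}d_j+(1-\epsilon)\ell .$$
If $\ell>0$, then $v>0$, and Step 2 gives $|\mathcal L|v\le(1-\epsilon)\ell<v$, which is impossible. So $\ell\le0$. By Step 2 again, for each $k\in\mathcal L$,
$$v\le\frac e{|\mathcal L|}\sum_{j\in\mathcal L}d_j\le\frac eK\,d_k .$$
Multiplying by $d_k\le0$ finishes the proof. ∎

### C. Proof of Theorem 2

Fix a state $s$, and omit it from $x_{t,k}(s)$, $\nu_{t,k}(s)$, $\mu_k(s)$ and $L_t(s)$. Note that $L_t$ is defined in every slot, including those with $s_t\ne s$.

Call a sequence of intervals $I_n$ of positive integers *typical* for an input path if:

- $|I_n|\to\infty$, and $|I_n|\ge\sqrt{\max I_n}$ for large $n$;
- the empirical distribution of the shifts of the path by $t\in I_n$ converges weakly to the law of the input.

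#### C.1 Drift over typical intervals

**Lemma 2.** Fix $k$, and put $V_t=\xi_{t,k}(x_{t,k}-\mu_k)^2$ and $c=2\epsilon g(s)/K^2$. Almost surely, every typical sequence satisfies
$$\limsup_{n\to\infty}\frac1{|I_n|}\sum_{t\in I_n}\Big(\frac{V_{t+1}-V_t}{a(t)}+cV_t\Big)\le0.\tag{11}$$

*Proof.* **Step 1: rescaled increments.** For each class $j$, let
$$w_{t,j}=\xi_{t,j}\frac{a(\nu_{t,j}+1)}{a(t)},\qquad Y_{t,j}=w_{t,j}\mathbf 1\{s_t=s\}(R_{t,j}-x_{t,j}),\qquad Z_{t,j}=\mathbf 1\{J_t=j\}Y_{t,j}.$$
Since $Y_t=0$ when $s_t\ne s$, we may compute $Z_t$ as if $J_t$ were always obtained by following $L_t$.

Exploration gives $\liminf\nu_{t,j}/t\ge\epsilon g(s)/K$ almost surely. So, for large $t$,
$$B\le\xi_{t,j}\le w_{t,j}\le w_{\max}:=\frac{2AK}{\epsilon g(s)} .$$
Moreover, $w_{t+1}-w_t\to0$ and $x_{t+1}-x_t=O(a(t))$.

Let $u_{t,j}=\xi_{t,j}x_{t,j}$. By (3) and Assumption 2,
$$u_{t+1,j}-u_{t,j}=a(t)\big(Z_{t,j}+o(1)\big).\tag{12}$$
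In the same way, using $w_{t,k}\ge\xi_{t,k}$,
$$\frac{V_{t+1}-V_t}{a(t)}+cV_t\le\Phi_t+o(1),\qquad\Phi_t:=-2(\mu_k-x_{t,k})Z_{t,k}+c\,w_{t,k}(\mu_k-x_{t,k})^2.\tag{13}$$

Let $t'=t+n$. The definition of the leader gives
$$u_{t',L_{t'}}-u_{t,L_{t'}}\ge u_{t',L_t}-u_{t,L_t}$$
and
$$u_{t',L_{t'}}-u_{t,L_{t'}}\ge\max_ju_{t',j}-\max_ju_{t,j}\ge\sum_{r=t}^{t'-1}\big(u_{r+1,L_r}-u_{r,L_r}\big).$$
Divide by $a(t)$ and use (12). For each fixed $n$, inequalities (4) and (5), shifted to start at $t$, hold up to an error that tends to zero as $t\to\infty$.

**Step 2: a stationary limit.** Put $\omega_t=(s_t,R_t,U_t,L_t,x_t,w_t)$. Truncate $w_t$ at $w_{\max}$, which changes only finitely many terms. For $t\le0$, give the last three components arbitrary fixed values. The sequence $\omega$ then lies in a compact metrizable product space.

Let $\Pi_n$ be the empirical distribution of the shifts of $\omega$ by $t\in I_n$. By (13) and compactness, it suffices to prove $\mathbf E_\Pi\Phi_0\le0$ for every weak limit point $\Pi$ of $(\Pi_n)$. Such a $\Pi$ is shift invariant and has the following properties.

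1. The input has its original law, because $(I_n)$ is typical.
2. Almost surely, $x_t$ and $w_t$ do not depend on $t$.
3. Almost surely, (4) and (5) hold for all $n$.

For properties 2 and 3, note that the size of each violation is a continuous function on the product space. By Step 1, it tends to zero along the shifts of $\omega$.

**Step 3: the exploration variables remain independent.** Consider the continuous functions of finitely many of the coordinates
$$(s_r,R_r)_{r\in\mathbb Z},\qquad(U_r)_{r<0},\qquad(L_r,x_r,w_r)_{r\le0}.\tag{14}$$
Choose a countable uniformly dense family of them. For $f$ in this family and $z\in\mathcal K\cup\{*\}$, let
$$M_t=f_t\cdot\big(\mathbf 1\{U_t=z\}-\mathbf P(U_0=z)\big),$$
where $f_t$ is $f$ evaluated at the shift of $\omega$ by $t$.

Under the original probability, $f_t$ is $\mathcal F_t$-measurable and $U_t$ is independent of $\mathcal F_t$. So $(M_t)$ is a bounded martingale difference sequence. Fix $\eta>0$, and consider the intervals that end at $T$ and have length at least $\sqrt T$. By Azuma's inequality, the probability that the average of $M_t$ over one of them exceeds $\eta$ in absolute value is at most $2T\exp(-c'\sqrt T)$, for some $c'>0$. This is summable in $T$. Hence, outside a null set that does not depend on $(I_n)$, we also have:

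4. $\mathbf E_\Pi M_0=0$ for all $f$ and $z$. Equivalently, under $\Pi$, the variable $U_0$ has its original law and is independent of the coordinates (14).

**Step 4: ergodic components.** Almost every ergodic component of $\Pi$ has properties 1 to 4. This is immediate for properties 2 and 3. For property 1, it holds because the law of the input is ergodic, and hence extreme among the invariant laws.

For property 4, note that $(M_t)$ is a bounded martingale difference sequence under $\Pi$. Its time average thus tends to zero $\Pi$-almost surely. By the ergodic theorem, $M_0$ has mean zero in almost every component, simultaneously for the countably many pairs $(f,z)$.

In such a component, $x$ and $w$ are deterministic constants. Lemma 1 applies, with $d_k=w_kg(s)(\mu_k-x_k)$. Dividing its conclusion by $w_kg(s)>0$ gives
$$(\mu_k-x_k)\,\mathbf EZ_{0,k}\ge\frac c2\,w_k(\mu_k-x_k)^2 .$$
This says that $\mathbf E\Phi_0\le0$. Integrating over the components proves the lemma. ∎

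#### C.2 Proof of part (b)

Fix a rational $h\in(0,1)$. Put $t^+=t+\lceil h/a(t)\rceil$ and $I_t=\{t,\dots,t^+-1\}$. We first check that $(I_t)$ is almost surely typical. The length condition holds because $n_1>1/2$.

If $n_1=1$, then $|I_t|\ge ht$. The claim follows by subtracting the ergodic sums up to $t-1$ from those up to $t^+-1$.

In the Markov case, we use the following consequence of [21]. For a stationary uniformly ergodic chain, a bounded measurable function and $\eta>0$, the probability that an average of $n$ consecutive values differs from its mean by more than $\eta$ decays exponentially in $n$. Blocks of any fixed number of consecutive states also form a uniformly ergodic chain. Since $|I_t|\ge\sqrt t$ for large $t$, the Borel–Cantelli lemma applies to each member of a countable dense family of test functions. This proves typicality.

Below, the constants in $O(\cdot)$ do not depend on $h$. For large $t$ and $r\in I_t$,
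$$|V_{r+1}-V_r|=O(a(t)),\qquad V_r=V_t+O(h),\qquad1\le\frac{a(t)}{a(r)}\le1+h .$$
Multiply the average in (11) by $a(t)|I_t|$, which tends to $h$. For all large $t$, we obtain
$$V_{t^+}\le(1-ch)V_t+O(h^2).$$
Iterate along $t,t^+,(t^+)^+,\dots$, and use $V_r=V_t+O(h)$ between these times. This gives $\limsup V_t=O(h)$. Let $h\downarrow0$, and recall that $\xi_{t,k}\ge B$. ∎

#### C.3 Proof of part (a)

The case $n_1=1$ follows from part (b). Let $n_1<1$. The intervals $\{1,\dots,T\}$ are almost surely typical, by the ergodic theorem. Since $0\le V_t\le A$, summation by parts gives
$$\Big|\sum_{t\le T}\frac{V_{t+1}-V_t}{a(t)}\Big|\le\frac{2A}{a(T)}=o(T).$$
So (11) gives $\bar V_T\to0$. The claim follows from $\xi_{t,k}\ge B$ and the Cauchy–Schwarz inequality. ∎

### D. Proofs of Theorem 3 and Corollary 1

Since $b(t)=o(a(t))$, Assumption 2 holds and Theorem 2(a) applies.

**Step 1: the served slots are unbiased.** Fix $s$ and $k$. Let $\phi_t$ be either the constant $1$ or $\xi_{t,k}$, and put $\psi_t=\phi_t(\nu_{t,k}(s)+1)^{n_1}$. By (3),
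$$\phi_t\mathbf 1\{s_t=s,J_t=k\}\big(R_{t,k}-x_{t,k}(s)\big)=\psi_t\big(x_{t+1,k}(s)-x_{t,k}(s)\big).$$
The estimates lie in $[0,1]$. So the sum of the right side over $t\le T$ is bounded in absolute value by
$$\psi_1+\psi_T+\sum_{t<T}|\psi_{t+1}-\psi_t|=O\big(T^{n_1}+T^{1+n_1-n_2}\big)=o(T).$$
By Theorem 2(a), we may replace $x_{t,k}(s)$ by $\mu_k(s)$ on the left side. Summing over $s$ and averaging over $U_t$, we obtain
$$y_{t,k}\approx\tilde y_{t,k},\qquad\xi_{t,k}y_{t,k}\approx\xi_{t,k}\tilde y_{t,k},\tag{15}$$
where
$$\tilde y_{t,k}=\mu_k(s_t)\Big(\frac\epsilon K+(1-\epsilon)\mathbf 1\{L_t(s_t)=k\}\Big).$$
In particular, every limit point of $(\bar y_T)$ is the throughput vector of a location-based policy with all $\pi_k(s)\ge\epsilon/K$.

**Step 2: the Lagrangian.** For every $\zeta\in\Xi$, we have $\langle\zeta,\tilde y_t-\rho\rangle\le D(\zeta,s_t)$. By (15) and the ergodic theorem,
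$$\langle\zeta,y_t-\rho\rangle\le D(\zeta)+e_t(\zeta),\qquad\text{where }\ \sup_{\zeta\in\Xi}\Big|\sum_{t\le T}e_t(\zeta)\Big|=o(T).\tag{16}$$
For $\zeta=\xi_t$, the greedy choice of the leader gives
$$0\le D(\xi_t,s_t)-\langle\xi_t,\tilde y_t-\rho\rangle\le2A\max_{s,k}|x_{t,k}(s)-\mu_k(s)|\approx0 .$$
Next, $\xi_{t+1}-\xi_t\to0$ and $D(\cdot,s)$ is Lipschitz. So, for each fixed $n$,
$$D(\xi_t,s_t)-D(\xi_t)\approx\sum_sD(\xi_t,s)\cdot\frac1n\sum_{r=0}^{n-1}\big(\mathbf 1\{s_{t+r}=s\}-g(s)\big).$$
The absolute value of the inner average has a long-run mean equal to its expectation. This expectation tends to zero as $n\to\infty$, so $D(\xi_t,s_t)\approx D(\xi_t)$. With (15), we conclude that
$$\langle\xi_t,y_t-\rho\rangle\approx D(\xi_t).\tag{17}$$

**Step 3: the multiplier update.** Projection on $\Xi$ is nonexpansive in the Euclidean norm. So, as in [18], for every $\zeta\in\Xi$,
$$2b(t)\langle\xi_t-\zeta,y_t-\rho\rangle\le|\xi_t-\zeta|^2-|\xi_{t+1}-\zeta|^2+Kb(t)^2.\tag{18}$$
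We claim that
$$\limsup_T\frac1T\sum_{t\le T}\langle\xi_t-\zeta,y_t-\rho\rangle\le0\qquad\text{for all }\zeta\in\Xi.\tag{19}$$
If $n_2<1$, divide (18) by $b(t)$ and sum by parts. The right side is $O(T^{n_2}+T^{1-n_2})=o(T)$, which proves (19).

Now let $n_2=1$. Fix $M>1$, insert (16) and (17) in (18), and sum. Summation by parts shows that the error terms contribute $o(1)$. So, as $T\to\infty$, uniformly in $T\le T'\le MT$ and $\zeta\in\Xi$,
$$|\xi_{T'}-\zeta|^2\le|\xi_T-\zeta|^2-2\beta\sum_{t=T}^{T'-1}\frac{D(\xi_t)-D(\zeta)}t+o(1).\tag{20}$$

Let $\delta_t$ be the distance from $\xi_t$ to the set of minimizers of $D$ on $\Xi$. Fix $\eta>0$. Then $D(\xi_t)-D(\xi^*)$ is bounded away from zero whenever $\delta_t\ge\eta$. So, if $M$ is large enough, (20) forces $[T'/M,T']$ to contain a time $T$ with $\delta_T<\eta$, for every large $T'$. Apply (20) from this $T$, with $\zeta$ the minimizer nearest to $\xi_T$. We get $\delta_{T'}^2\le\eta^2+o(1)$. Hence $\delta_t\to0$.

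With the same choice of $\zeta$, (20) now shows that $\sup_{T\le T'\le MT}|\xi_{T'}-\xi_T|\to0$ for every $M$. Therefore
$$\sum_{t\le T}t\big(|\xi_t-\zeta|^2-|\xi_{t+1}-\zeta|^2\big)=\sum_{t\le T}\big(|\xi_t-\zeta|^2-|\xi_{T+1}-\zeta|^2\big)=o(T).$$
Together with (18), this proves (19) for $n_2=1$.

**Step 4: limit points.** Let $\bar y$ be a limit point of $(\bar y_T)$. By (17) and (19), and then by (16),
$$\langle\zeta,\bar y-\rho\rangle\ge D(\xi^*)\ge\langle\xi^*,\bar y-\rho\rangle\qquad\text{for all }\zeta\in\Xi .$$
So $\xi^*$ minimizes the linear function $\langle\cdot,\bar y-\rho\rangle$ on $\Xi$, and the minimum equals $D(\xi^*)$. For $k\ge1$, the condition $\xi_k^*<A$ then forces $\bar y_k\ge\rho_k$, with equality if $\xi_k^*>B$. Consequently,
$$\bar y_0=D(\xi^*)-B\sum_{k\ge1:\ \xi_k^*=B}(\bar y_k-\rho_k)\ge D(\xi^*)-NB.\tag{21}$$
By Step 1, $\bar y$ is the throughput vector of a feasible policy for (1), so $\bar y_0\le\lambda_\epsilon$. Weak duality gives $D(\xi^*)\ge\lambda_\epsilon$. This proves Theorem 3. ∎

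**Proof of Corollary 1.** Mix the given policy with uniform exploration of probability $\epsilon$. Each class $k\ge1$ still receives at least $\rho_k+\sigma/2$. Hence $D(\zeta)\ge\frac\sigma2\sum_{k\ge1}\zeta_k$ on $\Xi$. Since $D(1,B,\dots,B)\le1$, every minimizer satisfies $\xi_k^*\le2/\sigma<A$. So Theorem 3 applies.

On $\Xi$, the function $D$ is at least the dual function for $\epsilon=0$ minus $\epsilon A$. Weak duality therefore gives $D(\xi^*)\ge\lambda_0-\epsilon A$. Now use (21). ∎

### E. Proof of Theorem 4

We choose the cell so that the static class is followed in almost every slot in which its link is OFF.

**Step 1: the parameters.** Choose $q\in(\epsilon,1)$ and $\kappa>0$ with
$$q+\epsilon(1-q)+4\kappa\le\theta .$$
Since $\rho_1=q/2>\epsilon/2$, we can choose $\rho'\in(\epsilon/2,\rho_1)$. Put $\eta=(\rho_1-\rho')/2$ and $c_0=\epsilon^2q/7$. Choose $m\in(0,c_0)$ with
$$\frac{3m}{\epsilon\beta c_0^2}\le\eta .$$
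Define the stationary queue [19]
$$W_t=\sup_{j\ge0}\ \sum_{r=t-j}^{t-1}\big(\mathbf 1\{U_r=1\}-\rho'\big).$$
It is almost surely finite, because $\rho'>\epsilon/2$. It is ergodic, being a shift-equivariant function of an i.i.d. sequence. Choose $n\ge1$ with $\mathbf P(W_0\ge n\rho'-1)\le\kappa$. Finally, choose $\gamma\in(0,1)$ with $n(1-\gamma)\le\kappa$.

**Step 2: the threshold moves slowly.** Consider Algorithm 3. Almost surely, for large $t$, we have $x_{t,0}=m$ and $\nu_{t,1}\ge\epsilon t/3$. Hence $a(t)\le a(\nu_{t,1}+1)\le3a(t)/\epsilon$, and
$$x_{t+1,1}\ge\Big(1-\frac{3a(t)}\epsilon\Big)x_{t,1}+a(t)\mathbf 1\{U_t=1\}H_t .$$
By (6), the corresponding linear recursion converges to $\epsilon^2q/6$. So $x_{t,1}\ge c_0$ for large $t$.

Let $\tau_t=m/x_{t,1}$ for Algorithm 3, and $\tau_t=m/q$ for Algorithm 1. In the first case, $n_2\le n_1$ gives $a(t)\le b(t)/\beta$. In both cases, the choice of $m$ gives, for large $t$,
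$$\tau_t<1,\qquad\tau_t\le\beta\eta,\qquad|\tau_{t+1}-\tau_t|\le\eta\,b(t).\tag{22}$$

**Step 3: comparison with the queue.** Put $Q_t=(\tau_t-\xi_{t,1})/b(t)$. For large $t$, class $0$ is followed exactly when $Q_t\ge0$.

Suppose that $Q_{t+1}\ge0$. Then $\xi_{t+1,1}<1\le A$, so the upper projection was inactive in slot $t$. Using (22) and $1/b(t+1)-1/b(t)\le1/\beta$, we get
$$Q_{t+1}\le\frac{\tau_{t+1}-\xi_{t+1,1}}{b(t)}+\frac{\tau_{t+1}}\beta\le Q_t+y_{t,1}-\rho'\qquad\text{whenever }Q_{t+1}\ge0.\tag{23}$$
If $Q_t<0$, this implies $Q_{t+1}<1$. If $Q_t\ge0$, then $y_{t,1}\le\mathbf 1\{U_t=1\}$. In both cases,
$$(Q_{t+1}-1)^+\le\big((Q_t-1)^++\mathbf 1\{U_t=1\}-\rho'\big)^+ .$$
Iterate this from a large time $t_0$:
$$(Q_t-1)^+\le\max\Big\{W_t,\ (Q_{t_0}-1)^++\sum_{r=t_0}^{t-1}\big(\mathbf 1\{U_r=1\}-\rho'\big)\Big\}.$$
The second term tends to $-\infty$. So $Q_t\le1+W_t$ for all large $t$.

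**Step 4: counting the OFF slots.** Suppose that $t$ is large, $Q_t\ge0$ and $H_{t-n}=\dots=H_t=0$. Applying (23) backward $n$ times gives $Q_{t-n}\ge n\rho'$. Hence $W_{t-n}\ge n\rho'-1$, and such slots have upper density at most $\kappa$.

The slots $t$ for which $H$ is not constant on $\{t-n,\dots,t\}$ have density at most $n(1-\gamma)\le\kappa$. So the slots with $H_t=0$ and $Q_t\ge0$ have upper density at most $2\kappa$.

Finally, for large $t$,
$$\frac{y_{t,0}}m+y_{t,1}=H_t+(1-H_t)\mathbf 1\{J_t=0\}\le H_t+(1-H_t)\mathbf 1\{U_t=0\}+(1-H_t)\mathbf 1\{Q_t\ge0\}.$$
Thus every limit point satisfies
$$\frac{\bar y_0}m+\bar y_1\le q+\frac{\epsilon(1-q)}2+2\kappa .$$
If $\bar y_1\ge q/2$, it follows that
$$\bar y_0\le\frac m2\big(q+\epsilon(1-q)+4\kappa\big)\le\theta\lambda_\epsilon .\qquad∎$$
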